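\documentclass[journal,onecolumn,oneside]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\usepackage[T1]{fontenc}

\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Diag}{diag}
\DeclareMathOperator{\Vol}{vol}
\DeclareMathOperator{\Rank}{rank}
\DeclareMathOperator{\Trace}{Tr}
\DeclareMathOperator{\Corr}{corr}
\DeclareMathOperator{\Codim}{codim}
\DeclareMathOperator{\Val}{val}
\DeclareMathOperator{\Err}{err}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{Def}{\textbf{Definition}}
\newtheorem{Problem}{\textbf{Problem}}
\newtheorem{Theorem}{\textbf{Theorem}}
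\newtheorem{Lemma}{\textbf{Lemma}}

\begin{document}

\title{The Exact Tradeoff Between Linear Measurements and Rounds of Adaptivity in Noiseless Blind Subspace Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The volume-correlation detector of Shi, Zhang and Wang finds a target from a known subspace under clutter from an unknown subspace, and it learns the clutter while it detects. We determine how far the amount of data that it reads can be reduced. The receiver takes arbitrary real linear measurements of a block of snapshots in $r$ rounds, each designed from the answers of the earlier ones. The clutter rank is at most a known number $d$, there are more than $d$ snapshots, and there are $p$ linearly independent target subspaces whose sum has codimension at least $d$. We prove that, without noise, the least number of measurements that identifies the active targets with probability one is the minimum of $d+p(b_r+1)+(d^2+b_1^2+\cdots+b_r^2)/2$ over nonnegative integers with $b_1+\cdots+b_r=d$. For one target this is $(d+1)^2$ minus the number of edges of the Tur\'an graph with $d+1$ vertices and $r$ parts. In that case the threshold is all-or-nothing for generic random clutter and a Gaussian target. With one measurement fewer, the advantage of the best detector over guessing vanishes as the clutter power grows. At the threshold, the error vanishes with the noise level, uniformly in the clutter power.
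\end{abstract}

\section{Introduction}

We study a question that arises whenever a weak signal is sought under strong low-rank interference: how much must be measured, and how often must the measurements be redesigned, before the interference can be cancelled? When the clutter subspace is known, the matched subspace detector \cite{scharf} removes it by a projection, and in the absence of noise a single well-chosen measurement reveals the target. The difficulty appears when the clutter is unknown and no target-free training data exist.

\begin{Problem}\label{P1}
Let $\bm H_S\subset\RR^n$ be a known target subspace, and let $\bm H_C$ be an unknown clutter subspace with $\bm H_S\cap\bm H_C=\{0\}$. Given snapshots $\bm y_1,\bm y_2,\ldots$, decide whether they are drawn from $\bm H_S\oplus\bm H_C$ or from $\bm H_C$.
\end{Problem}

Shi, Zhang and Wang \cite{shi,shi2} solve Problem \ref{P1} with their volume-correlation (VC) detector. For noiseless generic samples and $\dim\bm H_C=d$, it reaches a decision after $d+1$ snapshots. It has no separate training phase, a feature which they call ``detecting while learning''. Likelihood-based detectors for low-rank interference, such as those in \cite{schniter}, also work with complete snapshots.

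The VC detector reads $n(d+1)$ real numbers, and what it has learned never affects what it measures next. A receiver could instead steer its later measurements away from the clutter already seen. Each such redesign requires feedback, so both the measurements and the redesigns should be counted. We also allow several targets, as in multiuser detection.

\begin{Problem}\label{P2}
Let $d,r,p\geq1$ be known, and let $\bm H_S=\bm H_1\oplus\cdots\oplus\bm H_p\subset\RR^n$ be a direct sum of known nonzero subspaces. Assume $n\geq d+\dim\bm H_S$ and $m>d$. The $n\times m$ matrix of snapshots is
\begin{equation}\label{scene}
\bm Y=\bm C+\bm S_1+\cdots+\bm S_p,\qquad \Rank\bm C\leq d,\quad \Span(\bm C)\cap\bm H_S=\{0\},\quad \Span(\bm S_i)\subset\bm H_i .
\end{equation}
Each target is either absent, meaning $\bm S_i=0$, or active, meaning that $\bm S_i$ does not vanish on $\ker\bm C$. Find the set of active targets from as few numbers $\Trace(\bm A_j^T\bm Y)$ as possible, when the matrices $\bm A_j$ are chosen in $r$ adaptive rounds.
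\end{Problem}

The condition on an active target plays the role of the generic sampling assumption of \cite{shi}. It holds almost surely if the coordinates of $\bm S_i$ in $\bm H_i$ have a joint density given $\bm C$. It cannot be dropped, since a target that vanishes on $\ker\bm C$ can be absorbed into the clutter.

We prove that the exact cost of solving Problem \ref{P2} with probability one is
\begin{equation}\label{K}
K(d,r,p)=\min_{\substack{b_1,\ldots,b_r\in\mathbb Z_{\geq0}\\ b_1+\cdots+b_r=d}}\Big\{\,d+p(b_r+1)+\frac12\Big(d^2+\sum_{s=1}^r b_s^2\Big)\Big\}.
\end{equation}
It does not depend on $n$, on $m$, or on the dimensions of the target subspaces. The lower bound covers randomized detectors, arbitrary real measurement matrices and discontinuous rules of adaptation. For $p=1$ we also show that allowing errors saves nothing when the clutter may be arbitrarily strong.

The closest earlier work concerns linear systems and rank testing, which correspond to $p=1$. The two extreme values of (\ref{K}) are the costs of familiar methods. One round gives $(d+1)^2$, the size of the two-sided sketch used by Balcan, Li, Woodruff and Zhang \cite{balcan}. Unlimited rounds give $\binom{d+2}{2}$. This saving of about one half goes back to Rabin \cite{rabin}, who solved linear systems by adaptive scalar products with their rows and proved optimality in that model. The number $\binom{d+2}{2}$ is also the least codimension of an affine space of matrices of rank greater than $d$ \cite{meshulam,pazzis}. That theorem describes the set of matrices consistent with one sequence of answers, so it cannot see the number of rounds.

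The published lower bounds for rank testing from linear measurements that we know of give orders of growth. Over finite fields they are $\widetilde\Omega(d^2)$ for non-adaptive measurements \cite{balcan} and $\Omega(d^2)$ for adaptive rank-one measurements \cite{rwz}. Over the reals, \cite{rwz} gives a nearly quadratic bound for non-adaptive rank-one measurements with bounded integer entries. Kacham and Woodruff \cite{kacham} bound the number of rounds for a different task, the recovery of a low-rank matrix from noisy measurements. Our contribution is the exact lower bound for each number of rounds and each number of targets.

Bold letters denote vectors, matrices and signal subspaces, and $\Span(\bm X)$ is the column space of $\bm X$. We write $\ip{\bm A}{\bm Y}=\Trace(\bm A^T\bm Y)$, without conjugation even for complex matrices. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $[p]=\{1,\ldots,p\}$.

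Section II collects the background. Section III gives the detector and the matching lower bound, and Section IV treats noise and nonzero error probabilities. Section V discusses rank testing and the limits of the results. The three theorems are proved in the appendices.

\section{Preliminary Background}

\subsection{Volume and volume correlation}

A real matrix $\bm X$ has volume $\Vol(\bm X)=\sqrt{\det(\bm X^T\bm X)}$. Two subspaces with bases $\bm X_1,\bm X_2$ have volume correlation \cite{shi}
\[
\Corr_{\rm vol}=\frac{\Vol([\bm X_1,\bm X_2])}{\Vol(\bm X_1)\Vol(\bm X_2)}\in[0,1],
\]
which is zero exactly when they share a nonzero vector. If $\bm P_{\bm X}^\perp$ projects onto $\Span(\bm X)^\perp$, then \cite[Lemma 2]{shi}
\begin{equation}\label{height}
\Vol([\bm X,\bm y])=\Vol(\bm X)\,\|\bm P_{\bm X}^\perp\bm y\|.
\end{equation}
For $p=1$, the target in (\ref{scene}) is active exactly when $\Span(\bm Y)$ and $\bm H_S$ have zero volume correlation. Problem \ref{P2} then asks for the same decision as the VC detector.

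\subsection{Matrices of fixed rank}

The real, or complex, $n\times m$ matrices of rank $\rho$ form an analytic manifold. Its tangent space at $\bm Y$ is the annihilator of the normal space
\[
\cN_{\bm Y}=\{\bm N:\ \bm N^T\bm Y=0,\ \bm N\bm Y^T=0\}.
\]
The map $(\bm U,\bm V)\mapsto\bm U\bm V^T$, on pairs of full-rank matrices with $\rho$ columns, is a submersion onto this manifold. We write $\cX$ for the real manifold of rank $d$. A density on a manifold is always taken with respect to surface measure.

\subsection{Detectors with limited adaptivity}

\begin{Def}
An $(r,k)$-detector works in $r$ rounds. In each round it selects a finite list of real $n\times m$ matrices and receives $\ip{\bm A}{\bm Y}$ for each $\bm A$ in the list. The list, including its length, is a Borel function of a random seed and of the answers from earlier rounds. At most $k$ matrices are used in total. The output is a Borel function of the seed and all the answers.
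\end{Def}

We call the sequence of answers the \emph{transcript}.

\section{The $r$-Round Subspace Detector without random noise}

\subsection{Main Idea}

The detector looks for a combination $\bm w$ of the snapshots in which the clutter cancels. It uses $d$ auxiliary beams orthogonal to $\bm H_S$, as a sidelobe canceller does \cite{gj}. It starts with a $(d+1)$-dimensional space of candidates for $\bm w$, and each beam removes one dimension. A beam only has to be measured on the candidates that survived the earlier rounds, so later beams are cheaper. This is a block form of elimination by scalar products \cite{rabin}.

\subsection{The detector}

Fix nonnegative integers with $b_1+\cdots+b_r=d$, and put $q_s=d+1-b_1-\cdots-b_s$. Thus $q_0=d+1$ and $q_r=1$.

\vspace{0.2cm}
\noindent\textbf{Detector 1.}
\vspace{0.1cm}\hrule\vspace{0.1cm}
\begin{itemize}
\item Initial Step: Draw the following independently: a standard Gaussian matrix $\bm\Theta\in\RR^{m\times(d+1)}$; a matrix $\bm\Psi=[\bm\Psi_1,\ldots,\bm\Psi_r]$, where $\bm\Psi_s$ has $b_s$ columns and all columns are independent standard Gaussian vectors in $\bm H_S^\perp$; and for each $i\in[p]$ a standard Gaussian vector $\bm\phi_i$ in $(\bigoplus_{j\neq i}\bm H_j)^\perp$. Set $\bm Q_0=\bm I_{d+1}$.
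\item Round $s=1,\ldots,r$: Measure the entries of $\bm Z_s=\bm\Psi_s^T\bm Y\bm\Theta\bm Q_{s-1}$. By a fixed Borel rule, choose $\bm B_s$ with $q_s$ orthonormal columns in $\ker\bm Z_s$, and set $\bm Q_s=\bm Q_{s-1}\bm B_s$. In round $r$, also measure the entries of $\bm z_i^T=\bm\phi_i^T\bm Y\bm\Theta\bm Q_{r-1}$ for all $i\in[p]$.
\item Decision: Declare target $i$ active if $\bm z_i^T\bm B_r\neq0$.
\end{itemize}
\hrule\vspace{0.3cm}

If $\bm Z_r$ has full row rank and $\bm z_i\ne0$, then $|\bm z_i^T\bm B_r|/\|\bm z_i\|$ is the volume correlation between $\bm z_i$ and the row space of $\bm Z_r$. The last round is therefore a small VC test.

\subsection{Theoretical property of the detector and its optimality}

\begin{Theorem}\label{T1}
For every $\bm Y$ allowed in Problem \ref{P2}, Detector 1 returns the set of active targets with probability one. When $(b_1,\ldots,b_r)$ attains the minimum in (\ref{K}), it is an $(r,K(d,r,p))$-detector.
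\end{Theorem}

\begin{Theorem}\label{T2}
In the setting of Problem \ref{P2}, there are distributions $\mathbb P_I$ for $I\subset[p]$, with $\mathbb P_I$ concentrated on data whose set of active targets is $I$, such that every $(r,k)$-detector with $k<K(d,r,p)$ errs with positive probability under some $\mathbb P_I$.
\end{Theorem}

Here is the plan of the proof of Theorem \ref{T2}. A successful detector must end up with measurements that are normal to the clutter manifold. We replace its rule of adaptation by a holomorphic one, and continue this normality analytically to clutter of the lowest reachable rank $\rho$. Put $e=d-\rho$. At such a point the number of measurements splits into three parts. The first part solves a one-round problem with clutter rank $e$, and is at least $(e+1)(e+p)$. The second is forced by the curvature of the rank-$\rho$ manifold, and is at least $\rho(e+1)$. The third is the codimension of a space of $\rho\times\rho$ matrices. The limit on adaptivity forces every matrix $\bm P$ in that space to satisfy $\bm P^{r-1}=0$, and this produces the sum of squares in (\ref{K}).

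\begin{itemize}
\item Remark 1. Let $t_r(N)$ be the largest number of edges in an $r$-partite graph with $N$ vertices. Taking parts of sizes $b_1,\ldots,b_{r-1},b_r+1$ in (\ref{K}) gives
\begin{equation}\label{turan}
K(d,r,1)=(d+1)^2-t_r(d+1).
\end{equation}
This equals $\frac12(1+\frac1r)(d+1)^2$ when $r$ divides $d+1$. The second round alone gives about half of the total saving that adaptivity can offer.

\item Remark 2. Raising $b_s$ from $t-1$ to $t$ costs $t-\frac12$ for $s<r$, and $t-\frac12+p$ for $s=r$. An optimal schedule takes the $d$ cheapest of these increments. Hence $K$ decreases strictly with $r$, from $(d+1)(d+p)$ at $r=1$ to $d(d+3)/2+p$ at $r=d+1$, and is constant afterwards.

\item Remark 3. If $b_r=0$, Detector 1 finishes learning the clutter before it looks at any target. By Remark 2, such a schedule attains $K(d,r,p)$ if and only if $d\leq(r-1)(p+1)$. In this range no form of detecting while learning saves a single measurement. Outside it, every optimal schedule still learns in the round in which it detects.

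\item Remark 4. The simulation in \cite{shi} has $n=1024$, $d=40$ and $\dim\bm H_S=10$. At these sizes the noiseless VC detector reads $41984$ numbers. Table \ref{tab} gives the optimal counts when $\bm H_S$ is treated as one target or as ten.
\end{itemize}

\begin{table}[htbp]
\centering
\caption{Values of $K(40,r,p)$}\label{tab}
\begin{tabular}{c|cccccc}
$r$ & 1 & 2 & 3 & 4 & 10 & $\geq41$\\ \hline
$p=1$ & 1681 & 1261 & 1121 & 1051 & 925 & 861\\
$p=10$ & 2050 & 1425 & 1217 & 1113 & 940 & 870
\end{tabular}
\end{table}

\section{The Measurement Threshold in noisy environment}

\subsection{Main Idea}

Theorem \ref{T2} leaves open whether fewer measurements could give a small positive error. For one target we rule this out. Below the threshold, the volume correlation between the span of the measurement matrices and the normal space $\cN_{\bm C}$ is rarely small, uniformly over all detectors. A small change of the data can then be imitated by a small change of the clutter, so strong clutter hides the target. At the threshold, the clutter that leaks through Detector 1 is bounded in terms of the noise, whatever the clutter power.

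\subsection{Property of the threshold}

Take $p=1$ and the dimensions of Problem \ref{P2}. Let $\bm C,\bm S,\bm W$ be independent. Here $\bm C$ has a density on $\cX$, the columns of $\bm S$ are independent standard Gaussian vectors in $\bm H_S$, and $\bm W$ is a standard Gaussian matrix. Consider
\[
H_0:\ \bm Y=\lambda\bm C+\sigma\bm W,\qquad\qquad H_1:\ \bm Y=\lambda\bm C+\bm S+\sigma\bm W .
\]
Let $\Err_{r,k}(\lambda,\sigma)$ be the infimum, over $(r,k)$-detectors, of the sum of the false-alarm and miss probabilities. The detector may know $\lambda$, $\sigma$ and all the distributions. Guessing gives the value $1$.

\begin{Theorem}\label{T3}
Fix $n,m,d,r,\bm H_S$ and the distribution of $\bm C$.
\begin{itemize}
\item[(a)] If $k<(d+1)^2-t_r(d+1)$, then $\lim_{\lambda\to\infty}\Err_{r,k}(\lambda,\sigma)=1$ for every $\sigma\geq0$.
\item[(b)] If $k\geq(d+1)^2-t_r(d+1)$, then $\lim_{\sigma\downarrow0}\sup_{\lambda>0}\Err_{r,k}(\lambda,\sigma)=0$.
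\end{itemize}
\end{Theorem}

For example, let $\bm C=\bm U\bm V^T$ with independent factors, where $\bm U$ has a density and $\bm V$ is standard Gaussian. Given $\bm U$, the snapshots are independent Gaussian vectors. The density of $\bm U$ may be concentrated in any small neighborhood of a basis orthogonal to $\bm H_S$. So (a) holds even if the clutter subspace is known to within a fixed small angle and is almost orthogonal to the target.

\section{Further Discussion \& Future Work}

\subsection{Rank testing}

The number (\ref{turan}) is also the exact cost of deciding in $r$ rounds whether a real $n\times m$ matrix has rank at most $d$, for $n,m>d$ and any fixed worst-case error probability below $1/2$. The lower bound is Theorem \ref{T3}(a) with $\sigma=0$ and $\dim\bm H_S=1$. For the upper bound, run Detector 1 with $p=1$ and with all beams standard Gaussian in $\RR^n$. The vector $\bm w=\bm\Theta\bm Q_r$ satisfies $\bm\Psi^T\bm Y\bm w=0$. If $\Rank\bm Y\leq d$, this forces $\bm Y\bm w=0$ almost surely. Otherwise $\bm Y\bm\Theta$ has full column rank almost surely, and then $\bm\phi_1^T\bm Y\bm w\neq0$ almost surely.

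\subsection{Limits of the results and future work}

Theorem \ref{T3}(a) rests on a compactness argument and gives no explicit rate in $\lambda$. At a moderate clutter power, fewer measurements may give a small error. For $p\geq2$ the exact count is proved only for detectors that are correct with probability one. Unlike the VC detector, ours is given an upper bound on the clutter rank. It also combines different snapshots in one measurement. The lower bounds apply to receivers that cannot do so, but we do not claim that they are tight for such receivers.

\section{Conclusion}

Identifying the active targets with probability one, from noiseless data with unknown clutter of rank at most $d$, takes exactly $K(d,r,p)$ linear measurements in $r$ rounds. Block elimination followed by a small volume-correlation test attains this number. For one target, strong enough clutter reduces every detector with fewer measurements to almost pure guessing.

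\appendices

\section{Proof of Theorem \ref{T1}}

Since $q_{s-1}=1+b_s+\cdots+b_r$, the number of measurements is
\[
\sum_{s=1}^r b_sq_{s-1}+pq_{r-1}=d+\frac12\Big(d^2+\sum_{s=1}^r b_s^2\Big)+p(b_r+1).
\]

Put $\bm w=\bm\Theta\bm Q_r$. By construction $\bm\Psi^T\bm Y\bm w=0$, and $\bm\Psi^T\bm Y=\bm\Psi^T\bm C$. The projection onto $\bm H_S^\perp$ is injective on $\Span(\bm C)$, whose dimension is at most $d$. So $\bm\Psi^T$ is almost surely injective on $\Span(\bm C)$, and $\bm C\bm w=0$. Therefore
\[
\bm z_i^T\bm B_r=\bm\phi_i^T\bm Y\bm w=\bm\phi_i^T\bm S_i\bm w ,
\]
which is zero for an absent target.

Let $\bm\Pi$ be the orthogonal projection onto $\ker\bm C$. The unit vector $\bm Q_r$ is a function of $(\bm\Psi,\bm C\bm\Theta)$, which is independent of $\bm\Pi\bm\Theta$. Hence $\bm w=\bm\Pi\bm\Theta\bm Q_r$ is a standard Gaussian vector in $\ker\bm C$. For an active target, $\bm S_i\bm w$ is then almost surely a nonzero vector of $\bm H_i$, so it lies outside $\bigoplus_{j\neq i}\bm H_j$. As $\bm\phi_i$ is independent of $\bm w$, we get $\bm\phi_i^T\bm S_i\bm w\neq0$ almost surely. \hfill$\blacksquare$

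\section{Proof of Theorem \ref{T2}}

Besides the identity theorem and the constant rank theorem, we use the following standard facts.
\begin{itemize}
\item Borel's fixed point theorem \cite[Theorem 10.4]{borel}: a connected solvable linear algebraic group acting on a nonempty complex projective variety has a fixed point.
\item Semialgebraic geometry \cite{bcr,dries}: a set defined from semialgebraic sets by a first-order formula is semialgebraic. A semialgebraic set has positive Lebesgue measure exactly when it has an interior point. A semialgebraic family of nonempty sets has a semialgebraic choice function. A semialgebraic function on an open set is analytic on a dense open subset.
\item The coarea formula \cite[3.2.22]{federer}: if $h$ is a smooth real function on a submanifold and $g\geq0$ is Borel, then $\int g\,\|\nabla h\|=\int_\RR\big(\int_{\{h=t,\ \nabla h\neq0\}}g\big)\,dt$.
\end{itemize}

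Throughout, the rows are divided into consecutive groups $\cR_0,\cR_1,\ldots,\cR_p$, with $\cR_i$ nonempty for $i\geq1$. Let $\cE_i$ be the space of matrices that vanish outside the rows $\cR_0\cup\cR_i$. For $p=1$ this is the space of all matrices. Except in Lemma \ref{Lone}, $|\cR_0|=d$ and $m>d$.

\subsection{Two lemmas on spaces of matrices}

Both proofs replace a space of matrices by a fixed point of a solvable group. We take this method from Draisma, Kraft and Kuttler \cite{dkk}.

\begin{Lemma}\label{Lone}
Let $\cL$ be a linear space of complex matrices with $|\cR_0|=e\geq0$ and more than $e$ columns. Suppose that for all $\bm U,\bm V$ with $e$ columns and all $i\in[p]$, some nonzero $\bm N\in\cL\cap\cE_i$ satisfies $\bm U^T\bm N=0$ and $\bm N\bm V=0$. Then $\dim\cL\geq(e+1)(e+p)$, and $\cL$ contains a matrix of rank at least $e+1$.
\end{Lemma}
\begin{IEEEproof}
Let $\nu$ be the largest rank in $\cL$. Consider the spaces of dimension $\dim\cL$ that satisfy the hypothesis and contain no matrix of rank above $\nu$. They form a nonempty Zariski closed subset of a Grassmannian, since the hypothesis asks that a space meet each member of a fixed family of subspaces.

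This subset is invariant under $\bm N\mapsto\bm G\bm N\bm F$, where $\bm F$ is invertible and lower triangular, and $\bm G$ is invertible and upper triangular with off-diagonal entries only in the rows $\cR_0$. Indeed, these maps preserve each $\cE_i$. They form a connected solvable group, so we may assume that $\cL$ is fixed by it.

Invariance under diagonal $\bm G$ and $\bm F$ shows that $\cL$ is spanned by matrix units. Invariance under the whole group shows that the set of their positions is closed under moving left, and under moving up into $\cR_0$. Take the first $e$ coordinate vectors as the columns of $\bm U$ and of $\bm V$. For each $i$, the hypothesis gives a position in a row of $\cR_i$ and in a column beyond $e$. These $p$ rows, and all $e$ rows of $\cR_0$, therefore contain the positions in columns $1,\ldots,e+1$. So $\cL$ contains a full $(e+p)\times(e+1)$ block, which gives both claims.
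\end{IEEEproof}

For $s\geq1$, let $c_s(\rho)$ be the minimum of $\frac12(\rho^2+b_1^2+\cdots+b_s^2)$ over nonnegative integers with sum $\rho$. Set $c_0(0)=0$ and $c_0(\rho)=\infty$ for $\rho>0$. Writing $e=b_r$ in (\ref{K}) gives
\begin{equation}\label{Ksplit}
K(d,r,p)=\min_{\rho+e=d}\big\{(e+1)(e+p)+\rho(e+1)+c_{r-1}(\rho)\big\}.
\end{equation}
The next lemma is a case of Gerstenhaber's bounds for nilpotent spaces \cite{gerst}. We include a short proof.

\begin{Lemma}\label{Lnil}
Let $s\geq1$. A linear space of complex $\rho\times\rho$ matrices that all satisfy $\bm P^s=0$ has codimension at least $c_s(\rho)$.
\end{Lemma}
\begin{IEEEproof}
The condition is closed in the Grassmannian and invariant under conjugation. We may thus assume that the space is fixed under conjugation by diagonal matrices. It contains no nonzero diagonal matrix, so it is spanned by off-diagonal matrix units. Their sum is the adjacency matrix of a directed graph. Its $s$th power is zero, so no walk has $s$ arcs. Give each vertex a level, namely the length of the longest walk ending there. There are at most $s$ levels, and every arc goes to a higher level. If the levels have sizes $b_1,\ldots,b_s$, the number of arcs is at most $\sum_{i<j}b_ib_j=\rho^2-\frac12(\rho^2+\sum_i b_i^2)$.
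\end{IEEEproof}

\subsection{The lower bound for holomorphic rules}

A \emph{pattern} is a list $(k_1,\ldots,k_r)$ of nonnegative integers with sum $k$. It divides the indices $1,\ldots,k$ into rounds. Put $l=k-k_r$, the number of answers before the last round.

Let $\Omega\subset\CC^l$ be an open polydisc. Let $\bm A_1,\ldots,\bm A_k:\Omega\to\CC^{n\times m}$ be holomorphic, bounded, Lipschitz, and linearly independent at every point. Assume that each $\bm A_j(\bm a)$ depends only on coordinates from rounds before that of $j$. Given $\bm Y$, compute $a_j=\ip{\bm A_j(\bm a)}{\bm Y}$ round by round. Let $\cO$ be the open set of $\bm Y$ for which the first $l$ answers stay in $\Omega$. On $\cO$, the full transcript $\Phi(\bm Y)\in\CC^k$ and the matrices used are holomorphic in $\bm Y$. Let $\cL(\bm Y)$ be the span of these matrices.

Call a pair $(\bm U,\bm V)\in\CC^{n\times d}\times\CC^{m\times d}$ with $\bm U\bm V^T\in\cO$ \emph{nulled} if, for each $i\in[p]$, some nonzero $\bm N\in\cL(\bm U\bm V^T)\cap\cE_i$ satisfies $\bm U^T\bm N=0$ and $\bm N\bm V=0$.

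\begin{Lemma}\label{Lcore}
If the nulled pairs contain a nonempty open set, then $k\geq K(d,r,p)$.
\end{Lemma}
\begin{IEEEproof}
\emph{Step 1: descent to the lowest rank.}
A pair is nulled exactly when $p$ linear systems for the coefficients of $\bm N=\sum_jx_j\bm A_j$ have nonzero solutions. This is the vanishing of minors that are holomorphic in $(\bm U,\bm V)$. By the identity theorem, the interior $\cD$ of the set of nulled pairs is a union of connected components of $\{(\bm U,\bm V):\bm U\bm V^T\in\cO\}$. It is invariant under $(\bm U,\bm V)\mapsto(\bm U\bm G,\bm V\bm G^{-T})$ for invertible $\bm G$.

For $0\leq\rho\leq d$, let $\cD_\rho$ be the open set of pairs $(\bm U_1,\bm V_1)$ with $\rho$ columns such that $([\bm U_1,0],[\bm V_1,0])\in\cD$. A path of pairs that starts in $\cD_\rho$ stays in $\cD_\rho$ as long as its product stays in $\cO$. Take the least $\rho$ with $\cD_\rho\neq\emptyset$, and put $e=d-\rho$. We claim that
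\begin{equation}\label{full}
\Rank\bm U_1=\Rank\bm V_1=\rho\qquad\text{for all }(\bm U_1,\bm V_1)\in\cD_\rho .
\end{equation}
If one factor had a kernel, invariance would let us assume that its last column is zero. Shrinking the last column of the other factor to zero leaves the product unchanged. This gives a point of $\cD_{\rho-1}$, a contradiction.

The products $\bm U_1\bm V_1^T$ from $\cD_\rho$ thus form a nonempty open subset of the rank-$\rho$ manifold. Keep its dense open part on which the rows $\cR_0$ have rank $\rho$. In that part choose a point $\bm Y$ at which the differential of $\Phi$ along the manifold has the largest rank. This rank is constant near $\bm Y$.

Change bases so that $\bm Y=\Diag(\bm I_\rho,0)$. We only need column operations, row operations within $\cR_0$, and additions of rows of $\cR_0$ to other rows. The dual operations on measurement matrices preserve each $\cE_i$, so all hypotheses are preserved. By invariance we may take $\bm U_1$ and $\bm V_1$ to consist of the first $\rho$ coordinate vectors. Write matrices in blocks as
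\[
\begin{pmatrix}\bm P&\bm Q\\ \bm R&\bm Z\end{pmatrix},\qquad\bm P\in\CC^{\rho\times\rho}.
\]
The tangent space at $\bm Y$ is given by $\bm Z=0$, and $\cN_{\bm Y}$ by the vanishing of $\bm P$, $\bm Q$ and $\bm R$. Let $\cL_0=\cL(\bm Y)\cap\cN_{\bm Y}$, and let $\cM$ be the space of tangent vectors annihilated by $\cL(\bm Y)$. Its codimension in the tangent space is $k-\dim\cL_0$. Let $\cM_1$ be the image of $\cM$ under projection to the blocks $(\bm Q,\bm R)$, and let $\cM_2=\{\bm P:\Diag(\bm P,0)\in\cM\}$. Then
\begin{equation}\label{three}
k=\dim\cL_0+\Codim\cM_1+\Codim\cM_2,
\end{equation}
where the codimensions are taken among all pairs $(\bm Q,\bm R)$ and among all $\bm P$.

\emph{Step 2: the first term.}
Fix $i\in[p]$ and any $\bm U_2,\bm V_2$ with $e$ columns. Since $\cD$ is open, the pair $([\bm U_1,t\bm U_2],[\bm V_1,t\bm V_2])$ is nulled for small $t\neq0$. So some $\bm N_t\in\cL(\bm Y+t^2\bm U_2\bm V_2^T)\cap\cE_i$ of norm one satisfies
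\[
[\bm U_1,\bm U_2]^T\bm N_t=0,\qquad\bm N_t[\bm V_1,\bm V_2]=0 .
\]
The $\bm A_j$ are independent at $\bm Y$, so a limit point of $\bm N_t$ as $t\to0$ lies in $\cL(\bm Y)$. It satisfies the same equations, so it lies in $\cL_0\cap\cE_i$. Hence $\cL_0$, viewed as a space of $(n-\rho)\times(m-\rho)$ matrices, satisfies the hypothesis of Lemma \ref{Lone}. We obtain
\begin{equation}\label{first}
\dim\cL_0\geq(e+1)(e+p),
\end{equation}
and a matrix $\bm N=\Diag(0,\bm N_0)\in\cL_0$ of rank at least $e+1$.

If $\rho=0$, then (\ref{Ksplit}), (\ref{three}) and (\ref{first}) finish the proof. This is always the case when $r=1$, since $\cO$ is then the whole space and $\cD$ contains every pair. From now on $\rho\geq1$ and $r\geq2$.

\emph{Step 3: the second term.}
The differential of the $j$th answer is $\ip{\bm A_j}{\cdot}$ plus a linear combination of the differentials of earlier answers. Thus the kernel of $d\Phi$ on the tangent space at $\bm Y$ is $\cM$. By the constant rank theorem, each element of $\cM$ is the velocity at $t=0$ of a holomorphic curve $\bm Y(t)$ of rank-$\rho$ matrices with $\bm Y(0)=\bm Y$ and constant transcript. Along this curve the same matrices are used and give the same answers, so $\ip{\bm N}{\bm Y(t)}=\ip{\bm N}{\bm Y}=0$.

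Let the velocity have blocks $\bm P,\bm Q,\bm R$. Since $\bm Y(t)$ has rank $\rho$, its Schur complement vanishes, and its lower right block is $t^2\bm R\bm Q+O(t^3)$. It follows that $\ip{\bm N_0}{\bm R\bm Q}=0$ on $\cM_1$. As a quadratic form in $(\bm Q,\bm R)$, this expression has rank $2\rho\Rank\bm N_0$. A subspace on which a form of rank $2h$ vanishes has codimension at least $h$. Therefore
\begin{equation}\label{second}
\Codim\cM_1\geq\rho(e+1).
\end{equation}
This use of second derivatives is in the spirit of the Hessian argument of Mignon and Ressayre \cite{mr}.

\emph{Step 4: the third term.}
Let $\bm P\in\cM_2$. For every $t\in\CC$, the matrix $\bm Y_t=\Diag(\bm I+t\bm P,0)$ lies in $\cO$ and has the same transcript $\bm a$ as $\bm Y$. Perturb $\bm Y_t$ by $\bm E$, and let $\bm a'$ denote the new answers. As long as the earlier answers remain in the polydisc,
\[
a_j'-a_j=\ip{\bm A_j(\bm a')}{\bm E}+\ip{\bm A_j(\bm a')-\bm A_j(\bm a)}{\bm Y_t}.
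\]
Let $\delta_s$ be the norm of the change in the answers of the first $s$ rounds. Then $\delta_0=0$ and
\[
\delta_s\leq M\|\bm E\|+M(1+|t|)\,\delta_{s-1},
\]
with $M$ independent of $t$ and $\bm E$. So $\delta_s\leq M'(1+|t|)^{s-1}\|\bm E\|$ for $1\le s\leq r-1$. Membership in $\cO$ involves only these $r-1$ rounds. Hence there is $c>0$ such that
\[
\bm Y_t+\bm E\in\cO\qquad\text{whenever }t\in\CC\text{ and }\|\bm E\|<c(1+|t|)^{2-r}.
\]

Suppose that a $\rho\times\rho$ matrix $\bm B$ satisfies $\|\bm B-(\bm I+t\bm P)\|<c(1+|t|)^{2-r}$. Move along straight segments from $\bm I$ to $\bm I+t\bm P$ and then to $\bm B$. This joins $(\bm U_1,\bm V_1)$ to $(\bm U_1\bm B,\bm V_1)$ by a path whose product stays in $\cO$. So the latter pair lies in $\cD_\rho$, and $\bm B$ is invertible by (\ref{full}). The distance from a matrix to the singular matrices is its least singular value, so
\[
\|(\bm I+t\bm P)^{-1}\|\leq c^{-1}(1+|t|)^{r-2}\qquad\text{for all }t\in\CC .
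\]
By Liouville's theorem, $(\bm I+t\bm P)^{-1}$ is a polynomial of degree at most $r-2$. Its Taylor series is $\sum_j(-t\bm P)^j$, so $\bm P^{r-1}=0$. Lemma \ref{Lnil} gives
\begin{equation}\label{third}
\Codim\cM_2\geq c_{r-1}(\rho).
\end{equation}
Insert (\ref{first}), (\ref{second}) and (\ref{third}) into (\ref{three}), and compare with (\ref{Ksplit}).
\end{IEEEproof}

\subsection{From measurable rules to holomorphic rules}

We return to real matrices. Fix a pattern. A \emph{design} is a Borel map $\bm a\mapsto\bm A(\bm a)=(\bm A_1(\bm a),\ldots,\bm A_k(\bm a))$ into orthonormal $k$-tuples, in which each $\bm A_j$ depends only on answers from earlier rounds. For a tuple $\bm A$ and $j\leq k$, put
\[
\cF_j(\bm A,\bm a)=\{\bm Y:\ip{\bm A_i}{\bm Y}=a_i\text{ for all }i\leq j\}.
\]
Write $\bm A^{(s)}$ and $\bm a^{(s)}$ for the parts that belong to round $s$. For a function $u(\bm A,\bm a)\geq0$ of a $k$-tuple $\bm A$ and of $\bm a\in\RR^l$, define
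\[
\Val(u)=\sup_{\bm A^{(1)}}\int d\bm a^{(1)}\ \cdots\ \sup_{\bm A^{(r-1)}}\int d\bm a^{(r-1)}\ \sup_{\bm A^{(r)}}u(\bm A,\bm a).
\]
The space $\RR^0$ is a point of measure one. In each use below, the intermediate functions will be seen to be Borel. Tonelli's theorem then gives, for every design,
\begin{equation}\label{val}
\int_{\RR^l}u(\bm A(\bm a),\bm a)\,d\bm a\leq\Val(u).
\end{equation}

Let $\Sigma$ be the set of $(\bm A,\bm a)$, with $\bm A$ orthonormal, for which there are $\bm Y\in\cX\cap\cF_l(\bm A,\bm a)$ and $\tau>0$ such that
\begin{equation}\label{Sigma}
\Span(\bm A_1,\ldots,\bm A_k)\cap\cN_{\bm Y'}\cap\cE_i\neq\{0\}\quad\text{for all }i\in[p]\text{ and all }\bm Y'\in\cX\cap\cF_l(\bm A,\bm a)\text{ with }\|\bm Y'-\bm Y\|_F<\tau .
\end{equation}
This set is semialgebraic. Let $u_\Sigma$ equal $+\infty$ on $\Sigma$ and $0$ elsewhere.

\begin{Lemma}\label{Lreg}
If $k<K(d,r,p)$, then $\Val(u_\Sigma)=0$.
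\end{Lemma}
\begin{IEEEproof}
Write $h_s=(\bm A^{(1)},\bm a^{(1)},\ldots,\bm A^{(s)},\bm a^{(s)})$. Let $\Sigma_{r-1}$ consist of the histories $h_{r-1}$ that some $\bm A^{(r)}$ completes to a point of $\Sigma$. Let $\Sigma_{s-1}$ consist of the $h_{s-1}$ for which some $\bm A^{(s)}$ makes $\{\bm a^{(s)}:h_s\in\Sigma_s\}$ have an interior point. These sets are semialgebraic. After the supremum over $\bm A^{(s)}$, the intermediate function in $\Val(u_\Sigma)$ is $+\infty$ on $\Sigma_{s-1}$ and $0$ elsewhere.

Suppose that $\Val(u_\Sigma)>0$, so that the empty history lies in $\Sigma_0$. For $s=1,\ldots,r-1$ we construct analytic semialgebraic rules for the first $s$ rounds, together with an open box of answers on which $h_s\in\Sigma_s$. Given these for $s-1$, choose a suitable $\bm A^{(s)}$ semialgebraically, and shrink the box so that this choice is analytic. By Fubini's theorem, the answers with $h_s\in\Sigma_s$ form a set of positive measure. This set is semialgebraic, so it contains an open box.

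Finally choose $\bm A^{(r)}(\bm a)$, $\bm Y(\bm a)$ and $\tau(\bm a)$ semialgebraically so that (\ref{Sigma}) holds. Take a point $\bm a_0$ near which all choices are analytic. The first $l$ answers on $\bm Y(\bm a_0)$ are $\bm a_0$. If $\bm Y'\in\cX$ is close enough to $\bm Y(\bm a_0)$, its first $l$ answers $\bm a'$ are close to $\bm a_0$. Then $\bm Y'\in\cF_l(\bm A(\bm a'),\bm a')$ and $\|\bm Y'-\bm Y(\bm a')\|_F<\tau(\bm a')$, so the intersections in (\ref{Sigma}) are nonzero at $\bm Y'$.

Extend the rules holomorphically to a polydisc around $\bm a_0$, small enough that they are bounded, Lipschitz and independent. We have shown that all real pairs near a rank factorization of $\bm Y(\bm a_0)$ are nulled. The minors that define nulled pairs vanish on a real open set, and therefore on a complex open set. Lemma \ref{Lcore} gives $k\geq K(d,r,p)$.
\end{IEEEproof}

\subsection{The distribution of the transcript}

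Let $\cZ$ be a submanifold of $\RR^{n\times m}$. For an orthonormal tuple $\bm A$ and $\bm Y\in\cZ$, let $J_j(\bm A,\bm Y)$ be the volume of the projections of $\bm A_1,\ldots,\bm A_j$ onto the tangent space of $\cZ$ at $\bm Y$. This is the volume correlation between $\Span(\bm A_1,\ldots,\bm A_j)$ and the normal space. By (\ref{height}), $1=J_0\geq J_1\geq J_2\geq\cdots$. When a design is run on $\bm Y$, we write $J_j$ for the value at the matrices actually used. For $\bm a\in\RR^j$ put
\[
\cZ_j(\bm a)=\{\bm Y\in\cZ\cap\cF_j(\bm A(\bm a),\bm a):J_j>0\}.
\]
This is either empty or a submanifold of codimension $j$ in $\cZ$.

\begin{Lemma}\label{Lco}
For every design, every $j\leq k$ and every Borel $g\geq0$ on $\cZ$,
\[
\int_{\cZ}g\,J_j=\int_{\RR^j}\Big(\int_{\cZ_j(\bm a)}g\Big)\,d\bm a .
\]
In particular, if $\bm Y$ has density $f$ on $\cZ$, then the law of the first $j$ answers, restricted to the event $J_j>0$, has Lebesgue density $\int_{\cZ_j(\bm a)}f/J_j$.
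\end{Lemma}
\begin{IEEEproof}
On $\{J_j>0\}$, the map $(\bm A,\bm Y)\mapsto(\bm A,(\ip{\bm A_i}{\bm Y})_{i\leq j})$ is a submersion. By a partition of unity, integration along its fibers takes continuous compactly supported functions to continuous compactly supported functions. By a monotone class argument, it takes nonnegative Borel functions to Borel functions. So the inner integral is Borel in $\bm a$.

The case $j=0$ is trivial. Apply the case $j-1$ to $gJ_j/J_{j-1}$, taken to be zero where $J_{j-1}=0$. On each $\cZ_{j-1}(\bm a)$ the matrix $\bm A_j$ is fixed. By (\ref{height}), the gradient of $\ip{\bm A_j}{\cdot}$ along that manifold has norm $J_j/J_{j-1}$. The coarea formula on $\cZ_{j-1}(\bm a)$ completes the induction.
\end{IEEEproof}

\begin{Lemma}\label{Lunif}
Let $n,m>d$ and $\cZ=\cX$, and let $\mu$ be a probability measure with a density on $\cX$. Fix a pattern with $r$ rounds and $k<K(d,r,1)$. Then
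\[
\lim_{\delta\downarrow0}\ \sup_{\text{designs}}\ \mu\{J_k\leq\delta\}=0 .
\]
\end{Lemma}
\begin{IEEEproof}
By approximation in $L^1$, we may assume that the density $f$ is continuous with compact support in $\cX$. We use induction on $r$. The assertion holds with $J_l$ in place of $J_k$. For $r=1$ this is because $J_0=1$. For $r\geq2$ it is the induction hypothesis, since $l<K(d,r,1)\leq K(d,r-1,1)$.

Let $\chi_\eta(x)$ be $0$ for $x\leq\eta/2$, be $1$ for $x\geq\eta$, and be linear in between. Fix $\eta>0$. For orthonormal $\bm A$ define
\[
u_\delta(\bm A,\bm a)=\int_{\cX\cap\cF_l(\bm A,\bm a)\cap\{J_l>0\}}\frac{f\,\chi_\eta(J_l)\,\big(1-\chi_{2\delta}(J_k)\big)}{J_l},
\]
and put $u_\delta=0$ for other $\bm A$. Lemma \ref{Lco} and (\ref{val}) give, for every design,
\begin{equation}\label{tail}
\mu\{J_k\leq\delta\}\leq\mu\{J_l\leq\eta\}+\Val(u_\delta).
\end{equation}

As noted in the proof of Lemma \ref{Lco}, $u_\delta$ is continuous with compact support on the closed set where $\bm A$ is orthonormal. On the whole space it is therefore nonnegative, bounded, compactly supported and upper semicontinuous. Taking a supremum over some variables preserves this class and commutes with decreasing limits in it, by compactness. The same holds for integration over some variables, by Fatou's lemma and dominated convergence. As $\delta\downarrow0$, the function $u_\delta$ decreases to $u_0$, in which $1-\chi_{2\delta}(J_k)$ is replaced by the indicator of $J_k=0$. Hence $\Val(u_\delta)\downarrow\Val(u_0)$.

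If $u_0(\bm A,\bm a)>0$, then the analytic function $J_k^2$ vanishes on a subset of positive measure of the analytic manifold $\cX\cap\cF_l(\bm A,\bm a)\cap\{J_l>0\}$. So it vanishes on a connected component. This means that $(\bm A,\bm a)\in\Sigma$, where $\Sigma$ is formed with $p=1$. Thus $u_0\leq u_\Sigma$, and $\Val(u_0)=0$ by Lemma \ref{Lreg}. In (\ref{tail}), take the supremum over designs, let $\delta\downarrow0$, and then let $\eta\downarrow0$.
\end{IEEEproof}

We also need to relate detectors to designs. Consider a deterministic $(r,k)$-detector with $k\leq nm$. Discard each matrix that lies in the span of its predecessors, orthonormalize the others, and pad the last round to a total of exactly $k$. No information is lost. The result is a design with $k$ rounds of size one, so Lemma \ref{Lco} applies to it. Its actual round sizes may depend on the data. For each of the finitely many $r$-round patterns $\pi$, define the \emph{design for $\pi$} to copy the detector while the round sizes agree with $\pi$, and to continue by a fixed orthonormal completion otherwise. Whether the detector follows $\pi$ is determined by the first $l$ answers of this design. When it does, the two transcripts coincide.

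\subsection{Completion of the proof}

Choose a $d$-dimensional subspace that meets $\bm H_S$ only in $0$. All our data will lie in its direct sum with $\bm H_S$. Measurements of such data are linear measurements of their coordinates. We may therefore assume that $n=d+\dim\bm H_S$ and that $\bm H_i$ is the coordinate subspace on $\cR_i$.

Under $\mathbb P_I$, let $\bm C=\bm U\bm V^T$ with standard Gaussian $\bm U\in\RR^{n\times d}$ and $\bm V\in\RR^{m\times d}$. Let $\bm S_i$ be standard Gaussian on the rows $\cR_i$ for $i\in I$, and let $\bm S_i=0$ otherwise. All these matrices are independent. Almost surely the conditions of Problem \ref{P2} hold, with active set $I$.

Write $\bm Y_i$ and $\bm U_i$ for the rows $\cR_i$ of $\bm Y$ and $\bm U$. Define the manifold
\[
\cX^I=\{\bm Y:\ \Rank\bm Y_0=d,\ \text{and for each }i\notin I,\ \bm Y_i=\bm L_i\bm Y_0\text{ for some }\bm L_i\}.
\]
The law $\mathbb P_I$ has a positive density on $\cX^I$. Indeed, given $\bm U_0$, the matrices $\bm Y_0=\bm U_0\bm V^T$ and $\bm L_i=\bm U_i\bm U_0^{-1}$ are independent nondegenerate Gaussian matrices. Given these, so are the $\bm Y_i$ with $i\in I$. The manifolds $\cX^I$ increase with $I$. The largest, $\cX^{[p]}$, is open in $\RR^{n\times m}$, and the smallest, $\cX^\emptyset$, is open in $\cX$.

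The normal space of $\cX^{[p]\setminus\{i\}}$ at $\bm Y$ is
\[
\cN_i(\bm Y)=\{\bm N\in\cE_i:\ \bm N^T\bm Y=0,\ \bm N\bm Y_0^T=0\}.
\]
An element of this space is determined by its rows $\cR_i$. So these spaces are independent for different $i$, and $\cX^I$ has normal space $\bigoplus_{i\notin I}\cN_i(\bm Y)$. For $\bm Y\in\cX^\emptyset$ we have $\cN_i(\bm Y)=\cN_{\bm Y}\cap\cE_i$.

Suppose that an $(r,k)$-detector with $k<K(d,r,p)$ is almost surely correct under every $\mathbb P_I$. By Fubini's theorem we can fix its seed. Since $k<(d+1)(d+p)\leq nm$, we can normalize it as above. Call $\bm a\in\RR^j$ \emph{$I$-regular} if $\cX^I_j(\bm a)$ is nonempty. These prefixes form a Borel set, on which the density in Lemma \ref{Lco} under $\mathbb P_I$ is positive.

\emph{Claim 1. For $I\neq[p]$, the $I$-regular transcripts form a null set in $\RR^k$.}
Such a transcript is also $[p]$-regular, because $\cX^{[p]}$ is open and contains $\cX^I$. On this set, the transcript laws under $\mathbb P_I$ and $\mathbb P_{[p]}$ both dominate positive Lebesgue densities. The output cannot equal both $I$ and $[p]$, so the set is null.

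\emph{Claim 2. If the $\emptyset$-regular prefixes of length $j$ have positive measure, then $k\geq j+p$.}
Let $\bm a$ be an $I$-regular prefix of length $h<k$, and take $\bm Y\in\cX^I_h(\bm a)$. The span of $\bm A_1,\ldots,\bm A_{h+1}$ meets $\bigoplus_{i\notin I}\cN_i(\bm Y)$ in dimension at most one. If the intersection is zero, put $I'=I$. Otherwise put $I'=I\cup\{i\}$, where a generator of the intersection has a nonzero component in $\cN_i(\bm Y)$. In both cases $J_{h+1}>0$ at $\bm Y$ for the manifold $\cX^{I'}$. So a whole interval of values $a_{h+1}$ extends $\bm a$ to an $I'$-regular prefix. There are finitely many choices of $I'$. By Fubini's theorem, positive measure therefore passes from length $h$ to length $h+1$, at the cost of adding at most one element to $I$. If $k-j<p$, iteration contradicts Claim 1.

Choose a pattern $\pi$ that the detector follows with positive probability under $\mathbb P_\emptyset$, and let $l$ be its number of answers before the last round. Put $j=\min\{l,K(d,r-1,1)-1\}$ if $r\geq2$, and $j=l=0$ if $r=1$. For $r\geq2$, the first $j$ measurements of the design for $\pi$ form a design with $r-1$ rounds. By Lemma \ref{Lunif}, that design has $J_j>0$ almost surely under $\mathbb P_\emptyset$. This is trivially true for $r=1$. So with positive probability the detector follows $\pi$ and has $J_j>0$. By Lemma \ref{Lco}, the $\emptyset$-regular prefixes of length $j$ have positive measure. If $j=l$, this remains true when we keep only the prefixes on which the detector follows $\pi$.

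\emph{Case $j<l$.} Claim 2 gives $k\geq K(d,r-1,1)-1+p$. Appending $b_r=0$ to an optimal schedule for $K(d,r-1,1)$ shows that the right side is at least $K(d,r,p)$. This is a contradiction.

\emph{Case $j=l$.} Let $\bm a\in\RR^l$ be an $\emptyset$-regular prefix on which the detector follows $\pi$. It determines all $k$ matrices. Suppose that their span meets $\cN_i(\bm Y)$ only in $0$, for some $i$ and some $\bm Y\in\cX^\emptyset\cap\cF_l(\bm A(\bm a),\bm a)$. Then $J_k>0$ at $\bm Y$ for the manifold $\cX^{[p]\setminus\{i\}}$. So a nonempty open set of last-round answers completes $\bm a$ to a $([p]\setminus\{i\})$-regular transcript. By Claim 1 and Fubini's theorem, this happens only for a null set of $\bm a$. For the remaining $\bm a$ we have $(\bm A(\bm a),\bm a)\in\Sigma$, because $\cX^\emptyset$ is open in $\cX$. These $\bm a$ have positive measure, so $\Val(u_\Sigma)>0$ by (\ref{val}). This contradicts Lemma \ref{Lreg}. \hfill$\blacksquare$

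\section{Proof of Theorem \ref{T3}}

\emph{Part (a).} For a detector $D$ with output in $\{0,1\}$, consider
\[
\omega(\epsilon)=\sup_D\ \sup_{\|\bm E\|_F\leq\epsilon}\big|\mathbb P\{D(\bm C+\bm E)=1\}-\mathbb P\{D(\bm C)=1\}\big|,
\]
where $D$ ranges over $(r,k)$-detectors and $\bm E$ is deterministic. The class of detectors is invariant under rescaling of the data. Conditioning on $(\bm S,\bm W)$ gives
\[
1-\Err_{r,k}(\lambda,\sigma)\leq\mathbb E\,\omega(\|\sigma\bm W\|_F/\lambda)+\mathbb E\,\omega(\|\bm S+\sigma\bm W\|_F/\lambda).
\]
By bounded convergence, it suffices to prove that $\omega(\epsilon)\to0$ as $\epsilon\downarrow0$.

Fix the seed and normalize the detector. The event $\{D=1\}$ is a disjoint union over patterns $\pi$, and each part is determined by the transcript of the design for $\pi$. So it is enough to fix a pattern and show that the transcripts of $\bm C$ and $\bm C+\bm E$ become close in total variation, uniformly over designs. By approximation in $L^1$, assume that the density $f$ of $\bm C$ is continuous with compact support in $\cX$. For $\eta>0$, orthonormal $\bm A$ and $\bm a\in\RR^k$, put
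\[
v(\bm A,\bm a)=\int_{\cX\cap\cF_k(\bm A,\bm a)\cap\{J_k>0\}}\frac{f\,\chi_\eta(J_k)}{J_k}.
\]
This function is continuous, has compact support, and does not depend on the design.

By Lemma \ref{Lco}, the transcript law of $\bm C$ dominates the density $v(\bm A(\bm a),\bm a)$, whose total mass is at least $1-\mathbb P\{J_k\leq\eta\}$. Apply the same lemma to the manifold $\cX+\bm E$. It shows that the transcript law of $\bm C+\bm E$ dominates the density
\[
v\big(\bm A(\bm a),\bm a-\bm\xi(\bm a)\big),\qquad\xi_j(\bm a)=\ip{\bm A_j(\bm a)}{\bm E}.
\]
Orthonormality gives $\|\bm\xi(\bm a)\|\leq\|\bm E\|_F\leq\epsilon$. Since $v$ is uniformly continuous with compact support, the two densities differ by $o(1)$ in $L^1$ as $\epsilon\downarrow0$, uniformly over designs. The total variation distance is therefore at most $\mathbb P\{J_k\leq\eta\}+o(1)$. Now let $\eta\downarrow0$ and use Lemma \ref{Lunif} with (\ref{turan}).

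\emph{Part (b).} Run Detector 1 with an optimal schedule, and declare a target when $|\bm z_1^T\bm B_r|>\sqrt\sigma$. The tested quantity is $\bm\phi_1^T\bm Y\bm w$, where $\bm w=\bm\Theta\bm Q_r$. Almost surely $\Span(\bm C)\cap\bm H_S=\{0\}$ and $\bm\Psi^T$ is injective on $\Span(\bm C)$. Let $\gamma$ be the norm of the inverse of this restriction. From $\bm\Psi^T\bm Y\bm w=0$ and $\bm\Psi^T\bm S=0$ we get $\|\lambda\bm C\bm w\|\leq\sigma\gamma\|\bm\Psi^T\bm W\bm w\|$. Hence
\[
|\bm\phi_1^T(\lambda\bm C+\sigma\bm W)\bm w|\leq\sigma\Gamma,\qquad\Gamma=\|\bm\phi_1\|\,(1+\gamma\|\bm\Psi\|)\,\|\bm W\|\,\|\bm\Theta\|.
\]
The variable $\Gamma$ is finite almost surely and depends on neither $\lambda$ nor $\sigma$. The false-alarm probability is at most $\mathbb P\{\Gamma>\sigma^{-1/2}\}$.

The vector $\bm w$ does not depend on $\bm S$. Given all the other variables, $\bm\phi_1^T\bm S\bm w$ is therefore a centered Gaussian variable. Its standard deviation is at least $\beta=\|\bm P_S\bm\phi_1\|\,\sigma_{\min}(\bm\Theta)$, where $\bm P_S$ projects onto $\bm H_S$. Since $m\geq d+1$, we have $\beta>0$ almost surely. With an independent standard Gaussian variable $g$, the miss probability is at most
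\[
\mathbb P\{\Gamma>\sigma^{-1/2}\}+\mathbb P\{\beta|g|\leq2\sqrt\sigma\}.
\]
Both error bounds are independent of $\lambda$ and tend to zero as $\sigma\downarrow0$. \hfill$\blacksquare$

\end{document}
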